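# Annotation Thresholds and Bayesian Generalization Error in Neural Networks with Concept Bottleneck Structure and Multitask Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept bottleneck model (CBM) explains its outputs through concepts, which are expensive to annotate. We ask how many of $n$ labelled data must be annotated for the Bayesian posterior to learn the true concepts. Even for a correctly specified and regular CBM, a number $m$ tending to infinity may not suffice, because the labels draw the posterior toward singularities at which the concepts are wrong. For every analytic regression network, we prove that there is a sharp threshold of the form $\tau_1\log n$, $\tau_2\log\log n$, or zero. We also show that the leading coefficient of the generalization error of the label is a nondecreasing step function of $\lim m/\log n$. For three-layered linear CBM and multitask networks, we compute every step. The results show that width removes the threshold in a linear multitask network. In contrast, every sufficiently wide tanh network has a threshold of order $\log n$ as soon as the concepts use a hidden unit that the label does not.

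## 1 Introduction

A concept bottleneck model (CBM) predicts human-specified concepts from the input and then predicts the label from them [7]. The multitask formulation (Multitask) instead outputs the label and the concepts from a shared hidden layer. In either case the concepts come from experts, so it is desirable to annotate only a few data [4].

Neural networks are singular models. Their expected Bayesian generalization error is $\lambda/n+o(1/n)$, where $\lambda$ is a real log canonical threshold (RLCT) [14]. Hayashi and Sawada [5] studied the RLCTs of three-layered linear CBM and Multitask, and later treated partial CBM [6]. They observed that concepts can turn a singular network into a regular one. In these studies every datum is annotated. With no annotation, one obtains the singular network of Aoyagi and Watanabe [2], called Standard.

This leaves a question between the two models. **If only $m$ of the $n$ data are annotated, how large must $m$ be for the network to learn the concepts, and what does this cost in label accuracy?**

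By themselves, the annotated data recover the concepts whenever $m\to\infty$. We show that adding correctly labelled data can destroy this recovery. Our results are the following.

1. For every analytic network, we find the sharp threshold for $m$. In one case it is set by the multiplicity of the RLCT, which usually gives only a lower-order correction.
2. We determine the generalization error of the label when $m/\log n\to\tau<\infty$, except at finitely many values of $\tau$. Crossing a threshold of order $\log n$ strictly increases this error.
3. For linear CBM and Multitask, we compute all thresholds and the wrong concepts learned below them.
4. For wide tanh networks with $M$ outputs and any input dimension, each hidden unit used only by the concepts costs asymptotically $M/(2n)$ in label error.

Competition between regions of the parameter space through their local free energies is due to Watanabe [14] and was developed in [3, 9]. Its possible conflict with intended behaviour is discussed in [11]. Nakamura and Matsugu [10] study a second sample in a singular model. They take $m$ proportional to $n$ and assume that the second loss is dominated by the first, which excludes our phenomenon. An auxiliary-data threshold caused by weight decay is reported in [16]. The local RLCTs of linear networks are known [2, 12], and we use them. For tanh networks, see [1, 8]. The upper bounds given there for general input dimension do not control the difference of two RLCTs that we need. To our knowledge, the thresholds and the step law are new.

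Section 2 describes the framework. Section 3 states the Main Theorems, and Section 4 expands them to binary concepts and tanh networks. Sections 5 and 6 contain the discussion and the conclusion. Appendix A collects tools from singular learning theory, and Appendix B proves the claims.

## 2 Framework of Bayesian Inference

Let $f:\mathbb R^N\times\mathbb R^d\to\mathbb R^M$ and $g:\mathbb R^N\times\mathbb R^d\to\mathbb R^K$ be real analytic. Given an input $x$ and a parameter $w$, the label $y$ and the concept $c$ are independent, with

$$y\sim\mathcal N(f(x,w),I_M),\qquad c\sim\mathcal N(g(x,w),\gamma^{-1}I_K),\qquad\gamma>0 .$$

The input has a density with compact support. The parameter set $\mathcal W$ is a closed ball, and the prior density $\varphi$ is positive and $C^1$ on it. The data $(x_t,y_t,c_t)_{t\le n}$ are i.i.d. with true parameter $w_0\in\mathcal W$. The concept $c_t$ is observed only for $t\le m$, where $m=m(n)\le n$. The posterior is

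$$\Pi(dw)\propto\varphi(w)\prod_{t\le n}p(y_t|x_t,w)\prod_{t\le m}p(c_t|x_t,w)\,dw,$$

and $\langle\cdot\rangle$ denotes its mean. The case $m=n$ is the joint training of [5], and $m=0$ is Standard.

The Kullback–Leibler (KL) divergences of the label and of the concept are

$$L(w)=\tfrac12\mathbb E_x\|f(x,w)-f(x,w_0)\|^2,\qquad J(w)=\tfrac\gamma2\mathbb E_x\|g(x,w)-g(x,w_0)\|^2 .$$

We assume $L\not\equiv0$. We say that **the concepts are recovered** if $\langle J\rangle\to0$ in probability. The Bayesian generalization error of the label is

$$G_{n,m}=\mathbb E_x\,\mathrm{KL}\big(p(y|x,w_0)\,\big\|\,\langle p(y|x,w)\rangle\big).$$

## 3 Main Theorems

Put $\mathcal W_0=\{w\in\mathcal W:L(w)=0\}$ and $\mathcal W_*=\{w\in\mathcal W_0:J(w)=0\}$. The symbol $\asymp$ means equality up to bounded positive factors.

**Definition 3.1 (Local RLCT).** For $w\in\mathcal W_0$, the local RLCT $\lambda(w)$ and its multiplicity $\mu(w)$ are defined by

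$$\int_{U\cap\mathcal W}e^{-nL(w')}dw'\asymp n^{-\lambda(w)}(\log n)^{\mu(w)-1}$$

for all sufficiently small neighbourhoods $U$ of $w$. A pair $(\lambda,\mu)$ is *more singular* than another if $(\lambda,-\mu)$ is lexicographically smaller. Let $(\lambda_{\rm std},\mu_{\rm std})$ be the most singular pair on $\mathcal W_0$, and let $(\lambda_*,\mu_*)$ be the most singular pair on $\mathcal W_*$.

All these pairs belong to $L$ alone. In particular, $\lambda_*$ is in general different from the RLCT of $L+J$ studied in [5].

**Definition 3.2 (Annotation Threshold).** The maxima below are over $w\in\mathcal W_0$.

1. If $\lambda_{\rm std}<\lambda_*$, put
$$m_*(n)=\tau_1\log n,\qquad\tau_1=\max_{\lambda(w)<\lambda_*}\frac{\lambda_*-\lambda(w)}{J(w)}.$$
2. If $\lambda_{\rm std}=\lambda_*$ and $\mu_{\rm std}>\mu_*$, put
$$m_*(n)=\tau_2\log\log n,\qquad\tau_2=\max_{\lambda(w)=\lambda_*,\ \mu(w)>\mu_*}\frac{\mu(w)-\mu_*}{J(w)}.$$
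3. Otherwise, put $m_*(n)=0$.

The pair takes finitely many values and is semicontinuous (Appendix A). Each maximum is therefore taken over a compact set on which $J>0$, and it is attained.

**Theorem 3.1 (Main Theorem 1).** Let $0<\epsilon<1$.

1. If $m\to\infty$ and $m\ge(1+\epsilon)m_*(n)$, then the concepts are recovered.
2. In cases 1 and 2 of Definition 3.2, if $m\le(1-\epsilon)m_*(n)$, then there is $\eta>0$ such that $\Pi(J\le\eta)\to0$ in probability.

**Theorem 3.2 (Main Theorem 2).** Suppose that $m/\log n\to\tau\in[0,\infty)$ and that all minimizers of $\lambda(w)+\tau J(w)$ on $\mathcal W_0$ have the same local RLCT $\bar\lambda(\tau)$. Then

$$\mathbb E[G_{n,m}]=\frac{\bar\lambda(\tau)}n+O\Big(\frac1{n\log n}\Big).$$

The condition on the minimizers holds for all but finitely many $\tau$. The function $\bar\lambda$ is a nondecreasing step function with $\bar\lambda(0)=\lambda_{\rm std}$. In case 1, it is less than $\lambda_*$ for $\tau<\tau_1$ and equals $\lambda_*$ for $\tau>\tau_1$.

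Next we compute these quantities for the networks of [5].

**Definition 3.3 (Linear CBM and Multitask).** Both models have $f=AVx$, with $A\in\mathbb R^{M\times H}$ and $V\in\mathbb R^{H\times N}$, and $g=Bx$. In CBM, $H=K$ and $B=V$. In Multitask, $B=UV$ with a further parameter $U\in\mathbb R^{K\times H}$. The true concept function is $B_0x$ and the true label function is $A_0B_0x$. Put $h=\operatorname{rank}A_0B_0$ and $r=\operatorname{rank}B_0\le H$.

Let $\mathscr X=\mathbb E[xx^\top]$, and let $P$ be the orthogonal projection onto the row space of $A_0B_0\mathscr X^{1/2}$. The part of the concepts that is uncorrelated with the label function is

$$B^\perp=B_0\mathscr X^{1/2}(I-P).$$

Number its nonzero singular values as $s_{h+1}\ge\dots\ge s_r$. For $h\le j\le r$, let $\mathcal B_j$ be the set of matrices $(B_0\mathscr X^{1/2}P+B')\mathscr X^{-1/2}$, where $B'$ is a best rank-$(j-h)$ approximation of $B^\perp$ in Frobenius norm. It is a single matrix unless singular values tie, and $\mathcal B_r=\{B_0\}$. Put

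$$\kappa_j=M-N-H-h+2j-1 .$$

For $h<j\le r$, define

$$m_j(n)=\frac1{\gamma s_j^2}\times\begin{cases}\kappa_j\log n&(\kappa_j>0),\\ 2\log\log n&(\kappa_j=0),\\ 0&(\kappa_j<0),\end{cases}$$

and set $m_h=0$ and $m_{r+1}=\infty$.

**Theorem 3.3 (Main Theorem 3).** For linear CBM and Multitask with sufficiently large $\mathcal W$, the following hold.

1. The annotation threshold is $m_*=m_r$.
2. If $m\to\infty$ and $(1+\epsilon)m_j\le m\le(1-\epsilon)m_{j+1}$ for some $0<\epsilon<1$, then the posterior of $B$ concentrates on $\mathcal B_j$. In particular, $\langle J\rangle\to\frac\gamma2\sum_{i>j}s_i^2$ in probability.
3. If $m/\log n\to\tau<\infty$ and $\gamma\tau s_i^2\ne\kappa_i$ whenever $\kappa_i>0$, then
$$n\,\mathbb E[G_{n,m}]\to\lambda_{\rm std}+\frac12\sum_{h<i\le r:\ 0<\kappa_i<\gamma\tau s_i^2}\kappa_i .$$

**Example.** Take CBM with $N=K=2$, $\mathscr X=I$, $B_0=\operatorname{diag}(1,s)$ with $s>0$, and $A_0=(e_1,0)$. With full annotation this model is regular. Here $\kappa_2=M-2$.

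| $M$ | Threshold | $n\,\mathbb E[G_{n,m}]$ below it | $n\,\mathbb E[G_{n,m}]$ above it, for $m=O(\log n)$ |
|---|---|---|---|
| 1 | $0$ | – | 1 |
| 2 | $2\log\log n/(\gamma s^2)$ | 2 | 2 |
| 10 | $8\log n/(\gamma s^2)$ | 6 | 10 |

If $m\to\infty$ below the threshold, the posterior of $B$ converges to $\operatorname{diag}(1,0)$. The network reports that the second concept is identically zero, against unboundedly many annotations.

*Sketch of Proof.* The free energy of a small neighbourhood of $w\in\mathcal W_0$ is approximately

$$E_n(w)=\lambda(w)\log n-(\mu(w)-1)\log\log n+mJ(w).\tag{1}$$

Comparing these values gives Theorem 3.1. The error in this approximation is too large to yield $G_{n,m}$ by taking a difference in $n$. We therefore prove Theorem 3.2 by integrating by parts at finite $n$, first in the noise and then in the parameter. In the linear case, minimizing (1) is a low-rank approximation problem with a penalty on the rank.

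## 4 Expansion of Main Theorems

The proofs of Theorems 3.1 and 3.2 use the concept distribution only through the bound (6) in Appendix B. This gives the following.

**Corollary 4.1 (Binary Concepts).** Theorems 3.1 and 3.2 also hold if some or all concepts are conditionally independent Bernoulli variables with logits $g_k(x,w)$, and $J$ is the corresponding KL divergence.

In a linear network, $\kappa_j$ is negative when the input or the hidden layer is large. Nonlinear networks behave differently.

**Definition 4.1 (Tanh CBM and Multitask).** Let $V\in\mathbb R^{H\times N}$. CBM has $g=B\tanh(Vx)$ and $f=Ag$. Multitask has $g=U\tanh(Vx)$ and $f=A\tanh(Vx)$. The concepts are Gaussian, and the true functions are

$$g_0(x)=\sum_{i=1}^r\beta_i\tanh(z_i\cdot x),\qquad f_0=A_0g_0 .$$

The $\beta_i$ are nonzero, and the $z_i$ are nonzero and distinct up to sign. We assume that $A_0\beta_i\ne0$ exactly for $i\le h$, where $h<r$. For CBM we also assume that the $A_0\beta_i$ span $\mathbb R^M$, which is automatic for a nonzero scalar label.

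Let $\bar g$ be the coordinatewise $L^2$ projection of $g_0$ onto the span of $\tanh(z_i\cdot x)$, $i\le h$. Put $s^2=\mathbb E_x\|g_0-\bar g\|^2>0$.

**Theorem 4.1 (Wide Tanh Networks).** There are constants $H_1$ and $C$, depending only on $M,N,r$, with the following property. If $H\ge H_1$ and $\mathcal W$ is sufficiently large, then both models satisfy

$$\lambda_*-\lambda_{\rm std}=\frac{(r-h)M}2-\delta_H>0,\qquad0\le\delta_H\le CH^{-1/(N+1)} .$$

Hence $m_*=\tau_1\log n$. Moreover,

$$\tau_1\ge\frac{(r-h)M-2\delta_H}{\gamma s^2},$$

with equality if $r=h+1$.

## 5 Discussion

The results have three limitations. First, they concern the exact posterior of a fixed analytic architecture with Gaussian label noise. Second, they do not describe the behaviour exactly at a threshold, and constant-order terms may matter at practical sample sizes, especially in the $\log\log n$ case. Third, Theorem 3.2 assumes $m=O(\log n)$. It does not conflict with the gain in label accuracy that Koh et al. [7] found with full annotation.

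Linear CBM is regular when $\operatorname{rank}B_0=K$. This condition is implicit in the proof of [5, Theorem 3.1], where $A=A_0$ is deduced from $AB_0=A_0B_0$. Our theorems show that the singularities of Standard continue to affect this regular model when annotations are scarce. In case 1, a growing number $m$ of annotations recovers the concepts when $n=m$, but fails when $n\ge e^{(1+\epsilon)m/\tau_1}$. Validation on labels would favour the failure, since the wrong concepts give the smaller coefficient $\bar\lambda(\tau)$.

Finally, we compare the two formulations. The following is immediate from Theorems 3.3 and 4.1.

**Proposition 5.1 (Comparison of CBM and Multitask).** Suppose $r>h$.

1. For linear CBM with $r=K$, the threshold is of order $\log n$, of order $\log\log n$, or zero, according as $M+K-N-h-1$ is positive, zero, or negative.
2. For linear Multitask, the threshold is zero if and only if $H\ge M-N-h+2r$.
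3. For tanh networks with $r=h+1$, both models have $\tau_1\to M/(\gamma s^2)$ as $H\to\infty$.

## 6 Conclusion

We determined how many annotations a Bayesian neural network needs in order to learn its concepts, and how its label error changes as it learns them. Both are governed by the singularities of the network without concepts. The behaviour at the thresholds and the case of non-analytic activations remain to be studied.

## Appendix A. Singular Learning Theory

This appendix follows the method of [14]. The letters $c$ and $C$ denote positive constants independent of $n$. Write $\mathcal W=\{\pi\ge0\}$ with $\pi$ quadratic.

**Theorem A.1 (Hironaka; see [14, Chapters 2 and 6]).** There is a proper analytic map $\rho$ from a manifold onto a neighbourhood of $\mathcal W$, an isomorphism outside null sets, with the following property. Near each point $\xi$, in suitable coordinates $u$ centred at $\xi$, each of $L\circ\rho$, $\pi\circ\rho$ and $\det\rho'$ is a monomial times a nonvanishing analytic function.

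A *box at $\xi$* is a small coordinate cube with vertex $\xi$ that $\rho$ maps into $\mathcal W$. We rescale it to $[0,1]^d$. There $L\asymp u^{2k}$ and $|\det\rho'|\asymp u^l$ for multi-indices $k,l$. Put

$$\lambda_\xi=\min_i\frac{l_i+1}{2k_i}\in(0,\infty],$$

and let $\mu_\xi$ be the number of minimizing indices. By [14, Chapter 4],

$$\int_{[0,1]^d}e^{-nu^{2k}}u^l\,du\asymp n^{-\lambda_\xi}(\log n)^{\mu_\xi-1}.\tag{2}$$

If $k=0$, the integral is exponentially small instead.

The pair at $w$ is the most singular $(\lambda_\xi,\mu_\xi)$ among boxes with $\rho(\xi)=w$. By properness it takes finitely many values, and no point sufficiently near $w$ has a more singular pair than $w$.

By compactness and a partition of unity, there are finitely many boxes, each as small as prescribed at its vertex, such that for every integrable $\Phi$,

$$\int_{\mathcal W}\Phi\varphi\,dw=\sum_{\rm boxes}\int_{[0,1]^d}\Phi(\rho(u))\,b(u)u^l\,du .\tag{3}$$

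Here $b\ge0$ is $C^1$ and vanishes on the faces $u_i=1$.

Put $F(x,w)=f(x,w)-f(x,w_0)$, $F_t=F(x_t,\cdot)$ and $\varepsilon_t=y_t-f(x_t,w_0)$.

**Lemma A.1.** Fix a finite cover by sufficiently small boxes. In each box, $F=u^ka(x,u)$ with $a$ and $\partial_ia$ bounded. There are random variables $R_n$ with $\Pr(R_n>v)\le2e^{-cv^2}$ for $v>0$ such that, for all $w,w',u,i$,

$$\Big|\sum_tF_t(w)\cdot F_t(w')-n\,\mathbb E_x[F(x,w)\cdot F(x,w')]\Big|\le R_n\sqrt{nL(w)L(w')},\tag{4}$$

$$\Big|\sum_t\varepsilon_t\cdot F_t(w)\Big|\le R_n\sqrt{nL(w)},\qquad\Big|\sum_t\varepsilon_t\cdot\partial_ia(x_t,u)\Big|\le R_n\sqrt n .$$

*Proof.* The input support is compact, so $F(x,\rho(u))$ has a power series in $u$ that converges uniformly in $x$ on a polydisc larger than the box. Since $\mathbb E_x\|F\|^2\asymp u^{2k}$, the series is divisible by $u^k$. Thus $a=\sum_\alpha a_\alpha(x)u^\alpha$ with $\sum_\alpha(1+|\alpha|)\|a_\alpha\|_\infty<\infty$.

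Let $a'$ belong to a second box. The variables

$$n^{-1/2}\sum_t\varepsilon_t\cdot a_\alpha(x_t),\qquad n^{-1/2}\sum_t\big(a_\alpha(x_t)\cdot a'_\beta(x_t)-\mathbb E_x[a_\alpha\cdot a'_\beta]\big)$$

have sub-Gaussian norms at most $C\|a_\alpha\|_\infty$ and $C\|a_\alpha\|_\infty\|a'_\beta\|_\infty$, respectively. Sum their absolute values over all indices and boxes, giving the first kind the weight $1+|\alpha|$. A constant multiple of this sum is the required $R_n$. ∎

## Appendix B. Proofs of Claims

The posterior is $Z^{-1}e^{-Q^y-Q^c}\varphi\,dw$, where

$$Q^y=\sum_{t\le n}\big(\tfrac12\|F_t\|^2-\varepsilon_t\cdot F_t\big),\qquad Q^c=\sum_{t\le m}\log\frac{p(c_t|x_t,w_0)}{p(c_t|x_t,w)} .$$

If $R_n\le\sqrt n$, Lemma A.1 gives

$$nL/4-R_n^2\le Q^y\le2nL+R_n^2 .\tag{5}$$

Each summand of $Q^c$ has mean $J(w)$, and

$$\sup_w\big(|Q^c|+\|\nabla Q^c\|\big)\le\Xi:=C\sum_{t\le m}(1+\|c_t\|).\tag{6}$$

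The summands of $\Xi$ are i.i.d. and have all exponential moments.

Call $w\in\mathcal W_0$ *dominated* if $E_n(w)-E_n(w')-\delta m\to\infty$ for some $w'\in\mathcal W_0$ and $\delta>0$. All points outside $\mathcal W_0$ are also called dominated.

**Lemma B.1.** A compact set of dominated points has a neighbourhood whose posterior mass tends to zero in probability.

*Proof.* It suffices to treat one point. For every $\delta>0$, the uniform strong law gives $\sup|Q^c-mJ|\le\delta m/8+O_p(1)$. Let $Z(U)$ denote unnormalized posterior mass. By (5) and the continuity of $J$, every sufficiently small neighbourhood $U$ of $w\in\mathcal W_0$ satisfies

$$|-\log Z(U)-E_n(w)|\le\delta m/4+O_p(1).$$

Applying this at $w$ and $w'$ proves the claim on $\mathcal W_0$.

Near a point outside $\mathcal W_0$, we have $\log Z(U)\le-cn+\delta m+O_p(1)$. A neighbourhood of $w_0$ gives $\log Z\ge-C\log n-\delta m-O_p(1)$. Since $m\le n$, it suffices to take $\delta<c/2$. ∎

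### Proof of Theorem 3.1

Choose $w_*\in\mathcal W_*$ with pair $(\lambda_*,\mu_*)$.

(1) Let $w\in\mathcal W_0$ and $J(w)>0$. In all three cases of Definition 3.2, for large $n$,

$$E_n(w)-E_n(w_*)\ge\big(m-(1+o(1))m_*\big)J(w).$$

Thus $w$ is dominated. Lemma B.1 gives $\Pi(J\ge\eta)\to0$ for every $\eta>0$. Since $J$ is bounded, $\langle J\rangle\to0$.

(2) Let $w'$ attain the maximum in Definition 3.2. For every $w\in\mathcal W_*$ and large $n$,

$$E_n(w)-E_n(w')\ge(m_*-m)J(w')-o(m_*).$$

Hence $w$ is dominated, and $\mathcal W_*$ has an open neighbourhood $O$ with $\Pi(O)\to0$. Choose $\eta>0$ such that $J>\eta$ on the compact set $\mathcal W_0\setminus O$. Then $\{J\le\eta\}\setminus O$ is compact and disjoint from $\mathcal W_0$, so its mass also tends to zero. ∎

### Proof of Theorem 3.2

Put $\Lambda=\min_{\mathcal W_0}(\lambda+\tau J)$. Grouping points by $\lambda(w)$ expresses $\Lambda$ as the minimum of finitely many affine functions of $\tau$ with distinct intercepts. Ties occur at finitely many $\tau$, and by concavity the intercept of the active function is nondecreasing. The assertions about $\tau=0$ and $\tau_1$ follow from the definitions.

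It remains to prove the expansion. Integration by parts in the noise and in the parameter is the method behind Watanabe's equations of state [15]. Here the concept likelihood acts as a random prior that changes with $n$, so we need an additional localization.

*Step 1: choice of boxes.* Call $\xi$ *good* if $\lambda_\xi+\tau J(\rho(\xi))=\Lambda$. At any other $\xi$ the left side exceeds $\Lambda$, and we take its boxes so small that $\lambda_\xi+\tau\min_{\rm box}J>\Lambda$.

At a good point, $\lambda_\xi\ge\lambda(\rho(\xi))$ forces $\rho(\xi)$ to be a minimizer and $\lambda_\xi=\bar\lambda:=\bar\lambda(\tau)$. Let

$$I=\{i:(l_i+1)/(2k_i)=\bar\lambda\},$$

and let $\lambda'\in(\bar\lambda,\infty]$ be the least of the remaining ratios. Take the boxes at $\xi$ so small that $\lambda'+\tau\min_{\rm box}J>\Lambda$.

Fix a finite cover (3). Choose $\delta>0$ such that, in each good box,

$$4\delta|k|<1,\qquad(1-4\delta|k|)\lambda'+\tau\min_{\rm box}J>\Lambda .$$

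The *exceptional region* consists of the boxes that are not good, together with the part of each good box where $u_i\ge n^{-2\delta}$ for all $i\in I$. On that part, $nu^{2k}\ge n^{1-4\delta|k|}\prod_{i\notin I}u_i^{2k_i}$. By (2), there is $c_0>0$ such that the integral of $e^{-nL/4}n^{-\tau J}u^l$ over the exceptional region is $O(n^{-\Lambda-c_0})$.

*Step 2: two events.* Put $\eta=c_0/5$ and

$$\mathcal A=\{R_n\le\log n,\ \Xi\le\log^2n\},$$

$$\mathcal A'=\mathcal A\cap\Big\{R_n^2\le\eta\log n,\ \sup_w|Q^c-\tau J\log n|\le\eta\log n\Big\}.$$

Since $m=O(\log n)$, the complement of $\mathcal A$ has probability $O(n^{-p})$ for every $p$. The complement of $\mathcal A'$ has probability $O(n^{-c})$. For $\tau>0$, the condition on $Q^c$ is handled by Chernoff's bound on a finite net, together with (6). For $\tau=0$, Chernoff's bound for $\Xi$ suffices.

On $\mathcal A$ we have $Z\ge e^{-C\log^2n}$ and $e^{-Q^y-Q^c}\le e^{-nL/4+2\log^2n}$. Hence

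$$\langle(nL)^p\rangle\le C_p(\log n)^{2p}\qquad(p>0).\tag{7}$$

On $\mathcal A'$, small neighbourhoods of a minimizer give $Z\ge n^{-\Lambda-2\eta-o(1)}$. Therefore the exceptional region has posterior mass $O(n^{-c})$ on $\mathcal A'$.

*Step 3: integration by parts in the noise.* For a new input $x$, the KL divergence in $G_{n,m}$ is $\psi(1)$, where

$$\psi(v)=-\mathbb E_\varepsilon\log\big\langle e^{v\varepsilon\cdot F-v^2\|F\|^2/2}\big\rangle,\qquad\varepsilon\sim\mathcal N(0,I_M).$$

We have $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\|\langle F\rangle\|^2$. Since $F$ is bounded, $|\psi'''|\le C\langle\|F\|^3\rangle\le C\langle L^{3/2}\rangle$ on $[0,1]$. Averaging (4) over two independent posterior samples and using (7), we obtain, on $\mathcal A$,

$$2nG_{n,m}=\sum_t\|\langle F_t\rangle\|^2+O(n^{-1/3}).$$

Both $nG_{n,m}$ and the sum are always $O(n)$, so the same relation holds in expectation.

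Gaussian integration by parts gives $\mathbb E[\varepsilon_t\cdot\langle F_t\rangle]=\mathbb E[\langle\|F_t\|^2\rangle-\|\langle F_t\rangle\|^2]$. Thus

$$2n\,\mathbb E[G_{n,m}]=\mathbb E\langle T\rangle+O(n^{-1/3}),\qquad T:=\sum_t\big(\|F_t\|^2-\varepsilon_t\cdot F_t\big).$$

On $\mathcal A$, Lemma A.1 and (7) give $\langle T^2\rangle\le C\log^4n$. Also, $|T|\le C\sum_t(1+\|\varepsilon_t\|)$ always. Hence the complement of $\mathcal A'$ contributes $O(n^{-c})$ to $\mathbb E\langle T\rangle$. It remains to show that $\langle T\rangle=2\bar\lambda+O(1/\log n)$ on $\mathcal A'$.

*Step 4: integration by parts in the parameter.* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-2\delta]$ and 0 on $[-\delta,\infty)$. In a good box, for $i\in I$, put

$$\chi_i=\chi\Big(\frac{\log u_i}{\log n}\Big),\qquad\theta_i=\chi_i\prod_{j\in I,\ j<i}(1-\chi_j).$$

Then $\sum_i\theta_i\le1$, with equality outside the exceptional region. Moreover, $|u_i\partial_i\theta_i|\le C/\log n$, and $u_i\le n^{-\delta}$ on the support of $\theta_i$.

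Let $d\omega=Z^{-1}e^{-Q^y-Q^c}u^ldu$. Its image under $\rho$ is at most $C\Pi$, because $\varphi$ is bounded below. The integral of $\partial_i(u_i\theta_ib\,u^le^{-Q^y-Q^c})$ over the box is zero, so

$$\int\theta_ib\,(u_i\partial_iQ^y-l_i-1)\,d\omega=\int u_i\big(b\,\partial_i\theta_i+\theta_i\partial_ib-\theta_ib\,\partial_iQ^c\big)d\omega=O\Big(\frac1{\log n}\Big).$$

Since $u_i\partial_iF=k_iF+u_iu^k\partial_ia$, Lemma A.1 gives

$$u_i\partial_iQ^y=k_iT+O\big(u_i(nL+R_n\sqrt{nL})\big).$$

Using (7) and $l_i+1=2k_i\bar\lambda$, we obtain

$$\int\theta_ib\,(T-2\bar\lambda)\,d\omega=O(1/\log n).$$

Sum over $i\in I$ and the good boxes. The remainder of $\langle T-2\bar\lambda\rangle$ comes from the exceptional region, and it is $O(n^{-c})$ by the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 3.3

We use the zero-target case of the theorem of Aoyagi and Watanabe [2], in the form given in [12, Proposition 4.6].

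**Theorem B.1 (Aoyagi and Watanabe).** For $X\in\mathbb R^{d_1\times d_2}$ and $Y\in\mathbb R^{d_2\times d_3}$, the RLCT of $\|XY\|^2$ at the origin is

$$\tfrac12\min_{0\le i\le\min(d_2,d_3)}\{d_1i+(d_2-i)(d_3-i)\}.$$

Its multiplicity is the number of minimizing integers.

Define

$$D(j)=hN+(M-h)j+(H-j)(N-j),\qquad\lambda_b=\tfrac12\min_{b\le j\le\min(H,N)}D(j),$$

and let $\mu_b$ be the number of minimizers. The next lemma also follows from [12, Theorem A′].

**Lemma B.2.** At a point of $\mathcal W_0$ with $\operatorname{rank}V=b$, the pair is no more singular than $(\lambda_b,\mu_b)$. It equals this pair at interior points with $\operatorname{rank}A=h$.

*Proof.* Choose bases in which $V=\operatorname{diag}(I_b,0)$ at the point and $A_0B_0=\operatorname{diag}(I_h,0)$. Let $C_1$ consist of the first $b$ columns of $A_0B_0$. Nearby, write $V=\begin{pmatrix}V_1&V_2\\V_3&V_4\end{pmatrix}$ and $A=(A_1,A_2)$. Replace $V_2,V_4,A_1$ by the coordinates

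$$Y=V_1^{-1}V_2,\qquad V'=V_4-V_3Y,\qquad A'=A_1V_1+A_2V_3 .$$

Then $AV=(A',A'Y+A_2V')$, so $L\asymp\|A'-C_1\|^2+\|C_1Y+A_2V'\|^2$.

The first $h$ rows of $C_1Y+A_2V'$ can replace those of $Y$ as coordinates. Thus $L$ is comparable to a sum of $Mb+h(N-b)$ squared coordinates plus $\|A''V'\|^2$, where $A''$ consists of the last $M-h$ rows of $A_2$.

At the point, $V'=0$, and $A''=0$ if $\operatorname{rank}A=h$. By homogeneity and semicontinuity, the origin is the most singular point of $\|A''V'\|^2$. Theorem B.1 with $j=b+i$ gives the claim. At boundary points, restriction to $\mathcal W$ only decreases the local integral. ∎

The differences $D(j)-D(j-1)=\kappa_j$ are strictly increasing. Therefore

$$\lambda_b=\lambda_h+\tfrac12\sum_{h<i\le b}\max(\kappa_i,0),\qquad\mu_b=1+\#\{i:b<i\le\min(H,N),\ \kappa_i=0\}.\tag{8}$$

Let $w\in\mathcal W_0$ have $\operatorname{rank}V=b$. The row space of $V\mathscr X^{1/2}$ contains both the range of $P$ and the rows of $B\mathscr X^{1/2}$. Hence $B\mathscr X^{1/2}(I-P)$ has rank at most $b-h$. Moreover,

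$$\frac2\gamma J(w)=\|(B-B_0)\mathscr X^{1/2}P\|^2+\|B\mathscr X^{1/2}(I-P)-B^\perp\|^2 .$$

The Eckart–Young theorem gives

$$J(w)\ge J_b:=\frac\gamma2\sum_{b<i\le r}s_i^2,\tag{9}$$

with equality only if $B\in\mathcal B_{\min(b,r)}$.

The bounds in Lemma B.2 and (9) are attained together. Let $h\le j\le r$ and $B_j\in\mathcal B_j$. Since $A_0B^\perp=0$ and truncation does not enlarge the column space, $A_0B_j=A_0B_0$. It follows that $B_j$ has rank $j$.

In CBM, take $V=B_j$. In Multitask, take any $V$ with the same row space and $U=B_jV^+$, where $+$ denotes the pseudoinverse. In both models take $A=A_0B_0V^+$. For large $\mathcal W$ this point $w_j$ is interior. Its pair is $(\lambda_j,\mu_j)$ and $J(w_j)=J_j$.

(1) The most singular pairs on $\mathcal W_0$ and $\mathcal W_*$ are therefore $(\lambda_h,\mu_h)$ and $(\lambda_r,\mu_r)$. If $r=h$ or $\kappa_r<0$, they coincide. If $\kappa_r=0$, then (8) gives $\tau_2=1/J_{r-1}=2/(\gamma s_r^2)$. If $\kappa_r>0$, then

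$$\tau_1=\max_{h\le b<r}\frac{\sum_{b<i\le r}\max(\kappa_i,0)}{\gamma\sum_{b<i\le r}s_i^2}=\frac{\kappa_r}{\gamma s_r^2},$$

because $\max(\kappa_i,0)/s_i^2$ is nondecreasing in $i$.

(2) Put $\Phi_n(b)=\lambda_b\log n-(\mu_b-1)\log\log n+mJ_b$. For $w$ as above and large $n$,

$$E_n(w)-E_n(w_j)\ge\Phi_n(b)-\Phi_n(j)+m(J(w)-J_b).$$

By (8), $\Phi_n(i)-\Phi_n(i-1)=\frac\gamma2s_i^2(m_i-m)$ for $h<i\le r$, and the difference is nonnegative for $i>r$. For large $n$ the $m_i$ are nondecreasing in $i$. Hence this difference is at most $-cm$ for $i\le j$ and at least $cm$ for $j<i\le r$.

Thus $w$ is dominated unless $\min(b,r)=j$ and $J(w)=J_b$, in which case $B\in\mathcal B_j$. Lemma B.1 proves the claim.

(3) We have $\lambda(w)+\tau J(w)\ge\lambda_b+\tau J_b$, with equality at $w_b$ for $b\le r$. The increments of the right side are $\frac12(\max(\kappa_i,0)-\gamma\tau s_i^2)$, where $s_i=0$ for $i>r$. They are nondecreasing, and by assumption they are nonzero whenever $\kappa_i>0$. Every minimizer therefore has the stated RLCT, and Theorem 3.2 applies. ∎

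### Proof of Theorem 4.1

We first study the network $\sum_{i\le H}a_i\tanh(v_i\cdot x)$, with $a_i\in\mathbb R^M$, on its whole Euclidean parameter space. For $p$ units and an integer $q\ge2pN$, put

$$S_\alpha=\sum_{i\le p}a_iv_i^\alpha,\qquad\Psi_p=\sum_{1\le|\alpha|\le q}\|S_\alpha\|^2,\qquad\Psi_p^{\rm odd}=\sum_{|\alpha|\le q,\ |\alpha|\ {\rm odd}}\|S_\alpha\|^2 .$$

At a zero of $L$, group the units into *clusters* with the same input weight $z$, after changing signs so that the locations are distinct up to sign. Within a cluster, let $v_i$ now denote the offset from $z$. The following is the reduction to Vandermonde matrix type singularities used by Aoyagi [1]. We include a proof.

**Lemma B.3.** Near a zero, $L$ is comparable to a sum with one term for each cluster:

- $\Psi_p^{\rm odd}$ for the cluster at $z=0$;
- $\|S_0-A_0\beta_j\|^2+\Psi_p$ for the *true* cluster at $z_j$, $j\le h$, which must be present;
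- $\|S_0\|^2+\Psi_p$ for any other cluster, which we call *extra*.

*Proof.* Taylor expansion multiplies $S_\alpha$ by $x^\alpha\tanh^{(|\alpha|)}(z\cdot x)/\alpha!$. At $z=0$ this function is nonzero exactly for odd $|\alpha|$.

The nonzero functions of this form are linearly independent. Indeed, a relation extends to $\mathbb R^N$ by analyticity. Restrict it to a generic line $x=\zeta x_0$, and choose the nonzero location involved with the largest $|z\cdot x_0|$. Its highest derivative gives a pole at $\zeta=\pi\sqrt{-1}/(2z\cdot x_0)$ that nothing cancels. Only monomials remain, and they are independent.

It remains to bound the terms with $|\alpha|>q$. Such an $\alpha$ has some $\alpha_j\ge2p+1$. The identities $\prod_{i'\le p}(v_{ij}^2-v_{i'j}^2)=0$ express $S_\alpha$ through $S_{\alpha-2se_j}$, $1\le s\le p$, with coefficients bounded by $\binom ps\varrho^{2s}$, where $\varrho=\max_i\|v_i\|$. For small $\varrho$, induction gives

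$$\|S_\alpha\|\le(C\varrho)^{|\alpha|-q}\max\{\|S_\beta\|:1\le|\beta|\le q,\ |\beta|\equiv|\alpha|\bmod2\}.$$

The tail is therefore $O(\varrho)$ times the size of the retained moments. This also shows that the choice of $q$ does not affect the RLCTs. ∎

Let $\nu_o(p)$, $\nu_t(p)$ and $\nu_e(p)$ be the least local RLCTs at points $(a,0)$ for the origin, true and extra types, with $\nu_o(0)=0$. By homogeneity, $\nu_o$ and $\nu_e$ are attained at $a=0$. Recall that RLCTs add over sums in disjoint variables, and that a larger function has no smaller RLCT.

**Lemma B.4.** The following hold, with constants depending only on $M$ and $N$.

1. For $\nu\in\{\nu_o,\nu_e\}$ and $p\ge1$, we have $\nu(p)\le\nu(p+1)\le(1+1/p)\nu(p)$ and $\nu(p)\le Cp^{N/(N+1)}$.
2. $\nu_e(1)=M/2$, $\nu_e(p)\ge\nu_o(p)$, and $\nu_e(p)\ge M/2+\nu_o(p-1)$.
3. The minimum $\nu_t(p)$ is attained and does not depend on the nonzero target coefficient. It equals $\nu_e(p+1)$ for large $p$.

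*Proof.* (1) Fix $q\ge2(p+1)N$. Both functions have the form $\|\sum_ia_i\phi(v_i)^\top\|^2$ for a vector $\phi$ of monomials. Let the $a_i$ be standard Gaussian and the $v_i$ uniform on a small ball, all independent. Put

$$Z_p=\mathbb E\exp\Big(-\frac n2\Big\|\sum_{i\le p}a_i\phi(v_i)^\top\Big\|^2\Big).$$

For fixed $v$, the integrand in $a$, including its Gaussian weight, is proportional to a centred Gaussian density with covariance at most $I$. Restricting $a$ to a small ball therefore changes $Z_p$ by a bounded factor, and $Z_p=n^{-\nu(p)+o(1)}$.

Let $\Gamma$ be a standard Gaussian matrix. Write the integrand as $\mathbb E_\Gamma\exp(\sqrt{-n}\sum_ia_i^\top\Gamma\phi(v_i))$ and average over the units. This gives

$$Z_p=\mathbb E_\Gamma[\psi(\Gamma)^p],\qquad\psi(\Gamma)=\mathbb E_ve^{-n\|\Gamma\phi(v)\|^2/2}\in(0,1].$$

Hence $Z_p\ge Z_{p+1}\ge Z_p^{1+1/p}$, the second inequality being Jensen's.

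For the growth bound, put $k=\lceil p^{1/(N+1)}\rceil$. Restrict to $\|v_i\|\le n^{-1/(2k)}$ and $\|S_\alpha\|\le n^{-1/2}$ for $|\alpha|<k$. The latter conditions involve at most $Mk^N$ linear forms in $a$, with bounded coefficients. Within a fixed neighbourhood of the origin, this set has volume at least $cn^{-Np/(2k)-Mk^N/2}$, and the function is $O(1/n)$ on it. Thus $\nu(p)\le Np/(2k)+Mk^N/2$.

(2) A common small translation of the $v_i$ changes $\sum_{|\alpha|\le q}\|S_\alpha\|^2$ by bounded factors. Translating by $-v_p$ gives

$$\|S_0\|^2+\Psi_p\asymp\|S_0\|^2+\Psi_{p-1}\big((a_i,v_i-v_p)_{i<p}\big).\tag{10}$$

Here $S_0$ can replace $a_p$ as a coordinate, and it contributes $M/2$. The assertions follow from $\Psi\ge\Psi^{\rm odd}$.

(3) Consider a true cluster with target $a_*\ne0$, at a point with $\sum_{i\le p}a_i=a_*$. Nearby, write

$$a_i=\Big(I+\frac{(S_0-a_*)a_*^\top}{\|a_*\|^2}\Big)\hat a_i,\qquad\sum_i\hat a_i=a_* .$$

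Then $(S_0,\hat a,v)$ are analytic coordinates and $\Psi_p(a,v)\asymp\Psi_p(\hat a,v)$. The local RLCT is therefore $M/2$ plus that of $\Psi_p$. By (10), it equals the local RLCT of an extra cluster of $p+1$ units with output weights $(a_1,\dots,a_p,-a_*)$.

Up to permutations and $\mathrm{GL}_M$, every nonzero tuple with sum zero has this form. Thus $\nu_t(p)$ is the least RLCT of an extra cluster of size $p+1$ over the unit sphere in $a$, and this minimum is attained. Polar coordinates in $a$ give

$$\nu_e(p+1)=\min\{M(p+1)/2,\ \nu_t(p)\}.$$

For large $p$, part (1) excludes the first value. ∎

By part (1), $\nu_o(p)/p$ is nonincreasing, so $\nu_o$ is subadditive. By part (2), moving an extra cluster to the origin does not increase the optimal RLCT. The least RLCT at width $H$ is consequently

$$\lambda^{(H)}=\min\Big\{\nu_o(p_0)+\sum_{j=1}^h\nu_t(p_j):\ p_0\ge0,\ p_1,\dots,p_h\ge1,\ \sum_{j=0}^hp_j=H\Big\}.$$

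An optimal allocation has a part of size at least $H/(h+1)$. Removing a unit from such a part, or adding one to it, and applying Lemma B.4 gives, for large $H$,

$$0\le\lambda^{(H)}-\lambda^{(H-1)}\le CH^{-1/(N+1)}.\tag{11}$$

Part (2) and subadditivity also show that a point with at least $j$ extra clusters has RLCT at least

$$jM/2+\lambda^{(H-j)}.\tag{12}$$

Equality is attained by adding $j$ single units with zero output weights, at any prescribed extra locations, to an optimal point of width $H-j$ without extra clusters.

We now return to the two models. In Multitask, $L$ depends only on $(A,V)$. In CBM, the components of $f_0$ are linearly independent, so $A$ has rank $M$ on $\mathcal W_0$, and $(A,B,V)\mapsto(AB,V)$ is a submersion there. In both models the local RLCTs are thus the ones above at interior points, and they are no smaller at boundary points.

Take a point of the above network whose nonzero locations are exactly $z_1,\dots,z_j$, where $j=h$ or $j=r$. It lifts to a parameter with any concept function $\sum_{i\le j}\beta_i'\tanh(z_i\cdot x)$ satisfying $A_0\beta_i'=A_0\beta_i$. In Multitask this holds because $U$ is free. In CBM, set $A=A_0$ and let the columns of $B$ be $A_0^+$ times the output weights. Then add $\beta_i'-A_0^+A_0\beta_i\in\ker A_0$ to one column in the cluster at $z_i$. We take $\mathcal W$ large enough that the two lifts used below are interior.

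If $J(w)=0$, linear independence forces a cluster at every $z_i$, hence at least $r-h$ extra clusters. By (12) and the lift with concept function $g_0$,

$$\lambda_*=(r-h)M/2+\lambda^{(H-r+h)}.$$

Projection commutes with $A_0$, so $A_0\bar g=f_0$. The lift with concept function $\bar g$ gives a point with RLCT $\lambda_{\rm std}=\lambda^{(H)}$ and $J=\gamma s^2/2$. Put $\delta_H=\lambda^{(H)}-\lambda^{(H-r+h)}$. Then (11) gives the bound on $\delta_H$, and this point gives the lower bound on $\tau_1$.

Finally, let $r=h+1$. By (12), a point with $\lambda(w)<\lambda_*$ has no extra cluster. Its concept function lies in the span defining $\bar g$, so $J(w)\ge\gamma s^2/2$. Since also $\lambda(w)\ge\lambda_{\rm std}$, the lower bound on $\tau_1$ is an equality. ∎
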